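# Multiclass ROC Analysis—How Much of the Ideal Observer's Volume Is Fixed by the Pairwise Curves?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal observer's three-class receiver operating characteristic (ROC) surface in sensitivity space is known, when it is smooth, to determine the triplet of likelihood ratio distributions. The edges of this surface are the ordinary ROC curves of the pairs of classes. We ask how much the edges say about the volume under the surface (VUS), for the ideal observer of $N\ge3$ classes with arbitrary likelihoods. Let $D$ be the sum, over all pairs of classes, of one minus the area under the curve (AUC). For fixed $N$ and $D\to0$, we prove that $\mathrm{VUS}=1-D+O(D^{3/2}\sqrt{\log(1/D)})$, and that this order of error is attained with three classes. For growing $N$, the relation $1-\mathrm{VUS}\sim D$ persists as long as $D\log N\to0$. The scale $1/\log N$ is sharp. For all large $N$, we construct two systems with identical pairwise ROC curves and $D\le2.5/\log N$ whose volumes tend to 0 and to 1, respectively.

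## Keywords

Ideal observer; multiclass ROC analysis; pairwise AUC; planted matching; volume under the ROC surface

## I. Introduction

A diagnostic system that separates three conditions, such as normal tissue, benign disease and cancer, is often evaluated two conditions at a time. This gives three ROC curves and three AUC values. The system can also be evaluated as a whole, by its surface of attainable sensitivities and the volume under that surface [1], [2].

He, Gallas and Frey [3] proved that a continuous and differentiable sensitivity surface of a likelihood ratio classifier determines its triplet of likelihood ratio distributions. They also observed that the surface meets the coordinate planes in the three pairwise ROC curves. The whole surface is thus a complete descriptor, and a pairwise study measures only its edges. It is natural to ask how much of the volume the edges already fix.

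In this work we answer the question for the ideal observer when the total pairwise deficit

$$D=\sum_{i<j}(1-\mathrm{AUC}_{ij})$$

is small. For three classes, the VUS equals $\mathrm{AUC}_{12}+\mathrm{AUC}_{13}+\mathrm{AUC}_{23}-2$ up to an error whose worst-case order, as $D\to0$, we find in both directions.

For many classes, one might expect a small $D$ to force a VUS near 1. It does not. For sufficiently small $\delta$ and $N\ge e^{2/\delta}$, the infimum of the VUS over $N$-class systems with $D\le\delta$ lies between

$$(1-11\delta)\exp\left(-Ne^{-1/(5\delta)}\right)\quad\text{and}\quad\exp\left(-Ne^{-2/\delta}\right).$$

Moreover, our system with small volume has exactly the same pairwise curves as a system with $\mathrm{VUS}\ge1-15\delta$.

We first review the sensitivity surface and earlier work on its volume. We then interpret the missing volume as the probability of a cyclic exchange of labels. From this we derive the bounds and construct systems that show their sharpness. The results are collected in Section IV-E. Logarithms are natural unless a base is shown.

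## II. Background

### A. The Sensitivity Surface and Its Volume

An $N$-class *system* is a list of probability densities $f_1,\dots,f_N$ for the data $g$, with respect to a $\sigma$-finite measure $dg$. No smoothness is assumed, and the data may be discrete. The region under its ROC surface is the compact convex set

$$S=\left\{\left(\int\phi_1f_1\,dg,\dots,\int\phi_Nf_N\,dg\right):\ \phi_i\ge0,\ \sum_i\phi_i\le1\right\},\quad (1)$$

where $\phi_i(g)$ is the probability of deciding Class $i$. Maximizing pointwise gives

$$\max_{t\in S}\sum_iw_it_i=\int\max(0,w_1f_1,\dots,w_Nf_N)\,dg.\quad (2)$$

For positive weights, the maximizing rules are the equal error utility rules of [1]. Thus for $N=3$ the outer boundary of $S$ is the 2-D surface of [3]. Sets of this form are called max-zonoids in convex geometry [4].

The VUS is the $N$-dimensional volume of $S$. It satisfies

$$\mathrm{VUS}=\frac1{N!}\int\max_\sigma\prod_{i=1}^Nf_{\sigma(i)}(g_i)\,dg_1\cdots dg_N,\quad (3)$$

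where $\sigma$ ranges over permutations. He and Frey [2] identified the three-class VUS with the percent correct in a sorting task. Feng, Hong, Li and Wei [5] express the volume for any number of classes as an expected maximum over class assignments. A short proof of (3) is included in Appendix I for completeness.

### B. Pairwise Summaries and Planted Matchings

Pairwise substitutes for multiclass ROC analysis are well established. Hand and Till [6] average pairwise AUC values, and Landgrebe and Duin [7] approximate the multiclass operating characteristic by pairwise analysis. We know of no earlier sharp comparison between the volume (3) and the pairwise AUC values.

The closest mathematical work concerns planted matchings [8], [9]. In the present language, that work studies the sorting task for a *localization system*. The data have $N$ independent coordinates. Under Class $i$, coordinate $i$ has law $P$ and all others have law $Q$.

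Write $B(P,Q)=\int\sqrt{dP\,dQ}$ for the Bhattacharyya coefficient. Ding, Wu, Xu and Yang [9] show that all labels are recovered with high probability if $NB(P,Q)^2\to0$. In their sparse and dense models, they also show that $NB(P,Q)^2=1$ is the threshold for recovering almost all labels. They point out that this threshold is not universal.

We borrow from this literature the union bound over exchanges of labels, and the idea of counting paths whose likelihood ratio stays in a restricted range. Our bounds apply to arbitrary systems and use only AUC values. The two systems that we construct have the same value $NB(P,Q)^2=5/3$, so no Bhattacharyya criterion can separate them.

## III. Edges, Volume, and Sorting Errors

### A. The Edges as Two-Case Errors

The section of $S$ by the $(i,j)$ coordinate plane is the region under the likelihood ratio ROC curve of Classes $i$ and $j$, drawn as sensitivity against specificity. Its area is $\mathrm{AUC}_{ij}$. By (3) with two classes,

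$$\beta_{ij}:=2(1-\mathrm{AUC}_{ij})=\iint\min\{f_i(g)f_j(g'),\,f_j(g)f_i(g')\}\,dg\,dg'.\quad (4)$$

Let $M$ be the symmetric matrix with zero diagonal and off-diagonal entries $\sqrt{\beta_{ij}}$. Its Frobenius norm is $\|M\|_F=2\sqrt D$.

Now draw independent cases $G_i\sim f_i$, one from each class, and put $\ell_\sigma=\prod_if_{\sigma(i)}(G_i)$. The observer ranks the permutations by $\ell_\sigma$, breaks ties by an independent uniformly random order, and reports the first. By relabeling the variables of integration in (3), the VUS is the probability that the identity is reported.

For a permutation $c$ consisting of one cycle of length at least two, define

$$\pi_c=\Pr(\ell_c>\ell_{\rm id})+\tfrac12\Pr(\ell_c=\ell_{\rm id}).$$

For a transposition, $\pi_{(ij)}=1-\mathrm{AUC}_{ij}$. Hence $D$ is the expected number of two-case exchanges that the observer prefers to the truth.

### B. Role of Longer Cycles

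The observer can also fail by passing labels around a longer cycle. Summing over cycles of all lengths,

$$1-\mathrm{VUS}\le\sum_c\pi_c.\quad (5)$$

To see this, fix the data. Count 1 for each cycle with $\ell_c>\ell_{\rm id}$, and $1/2$ for each cycle with $\ell_c=\ell_{\rm id}$. Almost surely $\ell_{\rm id}>0$, and $\ell_\sigma/\ell_{\rm id}$ factors over the cycles of $\sigma$. If the count is 0, the identity is the only maximizer. If it is $1/2$, there are exactly two maximizers, including the identity. Otherwise the count is at least 1. In every case it bounds the conditional probability of error.

Equality holds in (5) if, almost surely, at most one cycle has positive likelihood.

Our question is therefore whether transpositions control the longer cycles. For arbitrary ratings they do not. Suppose that a Class $i$ case always receives the scores $0$, $1$ and $-2$ for Classes $i$, $i+1$ and $i-1$ modulo 3, and that labels are assigned to maximize the total score. Then every pair is sorted correctly and the triplet never is. Any positive result must use the properties of likelihood ratios.

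## IV. Theory

We establish the following statement in quantitative form.

**Claim**—For the ideal observer, $1-\mathrm{VUS}$ is asymptotic to $D$ whenever $D\log N\to0$. When $D$ is of order $1/\log N$ and $N\to\infty$, the same pairwise curves can belong to a surface of volume near 0 and to one of volume near 1.

### A. Properties of Pairwise Likelihood Ratio Distributions

For $i\ne j$, let $\nu_{ij}$ be the image of the measure $\sqrt{f_if_j}\,dg$ under $\log(f_j/f_i)$. Its total mass is the Bhattacharyya coefficient $B_{ij}$, and $\nu_{ji}$ is its reflection about 0. Under Class $i$, the law of $\log(f_j/f_i)$ on the real line is $e^{-x/2}\nu_{ij}(dx)$, with the remaining mass at $-\infty$. This is a symmetric form of the likelihood ratio identity used in [3].

*Cycles.* For $c=(i_1\,\cdots\,i_k)$, put $\nu_c=\nu_{i_1i_2}*\cdots*\nu_{i_ki_1}$. By independence, $\log(\ell_c/\ell_{\rm id})$ has law $e^{-x/2}\nu_c(dx)$ on the real line. Reversing the cycle reflects $\nu_c$. Thus

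$$\pi_c+\pi_{c^{-1}}=\int e^{-|x|/2}\nu_c(dx)=\int\hat\nu_{i_1i_2}(\omega)\cdots\hat\nu_{i_ki_1}(\omega)\,\kappa(d\omega).\quad (6)$$

Here hats denote Fourier transforms, and $\kappa(d\omega)=d\omega/[2\pi(\omega^2+1/4)]$ is the Cauchy law with characteristic function $e^{-|x|/2}$. For $k=2$ this is the known formula of Barrett, Abbey and Clarkson [10],

$$\beta_{ij}=\iint e^{-|x-y|/2}\nu_{ij}(dx)\,\nu_{ij}(dy)=\int|\hat\nu_{ij}|^2\,d\kappa.\quad (7)$$

*Test functions.* Define

$$\varphi_{ij}(s)=\int_{x\ge s}e^{-(x-s)/2}\nu_{ij}(dx)=e^{s/2}\Pr\left(\log\frac{f_j}{f_i}(G_i)\ge s\right).\quad (8)$$

Expanding the square and using (7) gives $\int\varphi_{ij}^2\,ds=\beta_{ij}$.

Let $\psi$ be bounded and Lipschitz, with $\psi$ and $\psi'$ square integrable. Then

$$\psi(x)=\int_{s\le x}e^{-(x-s)/2}(\psi'+\psi/2)(s)\,ds,$$

so $\int\psi\,d\nu_{ij}=\int(\psi'+\psi/2)\varphi_{ij}\,ds$. Since $\int\psi\psi'=0$, the Cauchy–Schwarz inequality gives

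$$\left(\int\psi\,d\nu_{ij}\right)^2\le\beta_{ij}\int\left(\psi'^2+\tfrac14\psi^2\right)ds.\quad (9)$$

For a closed interval $I$ of length $2L$, take $\psi(x)=e^{-\mathrm{dist}(x,I)/2}$. The last integral is then $1+L/2$. This choice, and its special case $I=\{s\}$, give

$$\nu_{ij}(I)^2\le(1+L/2)\beta_{ij}\quad\text{and}\quad\varphi_{ij}(s)\le\sqrt{\beta_{ij}}.\quad (10)$$

### B. Upper Bound on the Volume

We first bound the probability that two exchanges sharing a case are both competitive. For any three classes, labeled 1, 2, 3 for convenience, we claim that

$$\Pr\left(\ell_{(12)}\ge\ell_{\rm id},\ \ell_{(13)}\ge\ell_{\rm id}\right)\le\sqrt{\beta_{12}\beta_{13}\beta_{23}}.\quad (11)$$

Condition on $G_1=g$. Only points where all three likelihoods are positive contribute. Put $s_j=\log(f_1(g)/f_j(g))$ for $j=2,3$. The two events are conditionally independent, with probabilities $e^{-s_j/2}\varphi_{j1}(s_j)$. Since $s_2-s_3=\log(f_3/f_2)$, the left side of (11) equals

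$$\int_{f_1f_2f_3>0}\sqrt{f_2f_3}\,\varphi_{21}(s_2)\varphi_{31}(s_3)\,dg\le\int\psi\,d\nu_{23},$$

where $\psi(x)=\sup_s\varphi_{21}(s+x)\varphi_{31}(s)$. By (10), $\psi$ is bounded.

By (8), each $\varphi$ satisfies $\varphi(s-y)\ge e^{-y/2}\varphi(s)$ for $y\ge0$. Applying this to one factor at a time gives $\psi(x\pm y)\ge e^{-y/2}\psi(x)$. Hence $\psi$ is Lipschitz and $|\psi'|\le\psi/2$ almost everywhere. Applying it to both factors and integrating over $y\ge0$ gives

$$\psi(x)^2\le2\int\varphi_{21}(s+x)^2\varphi_{31}(s)^2\,ds.$$

Thus $\int\psi^2\le2\beta_{12}\beta_{13}$, and $\int(\psi'^2+\psi^2/4)\le\beta_{12}\beta_{13}$. Now (9) proves (11).

Let $F_{ij}$ be the event that $(ij)$ is ranked above the identity. Each $F_{ij}$ causes an error, and their probabilities sum to $D$. By (11), the intersections of two such events that share a class have total probability at most

$$3\sum_{i<j<l}M_{ij}M_{jl}M_{li}=\tfrac12\operatorname{tr}M^3\le\tfrac12\|M\|_F^3=4D^{3/2}.$$

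Each $F_{ij}$ is contained in $\{\ell_{(ij)}\ge\ell_{\rm id}\}$, which has probability at most $\beta_{ij}$. For disjoint pairs these larger events are independent. The remaining intersections therefore contribute at most $\frac12(\sum_{i<j}\beta_{ij})^2=2D^2$. Bonferroni's inequality gives

$$\mathrm{VUS}\le1-D+4D^{3/2}+2D^2.\quad (12)$$

### C. Lower Bound on the Volume

*Summing the cycles.* Let $A(\omega)$ be the symmetric matrix with zero diagonal and off-diagonal entries $|\hat\nu_{ij}(\omega)|$. Put $\rho=(\sum_{i\ne j}B_{ij}^2)^{1/2}$. Then $\|A(\omega)\|_F\le\rho$, and (7) gives $\int\|A\|_F^2\,d\kappa=4D$. Each $k$-cycle occurs $k$ times in $\operatorname{tr}A^k$. By (6), for $k\ge2$,

$$\sum_{c\text{ of length }k}\pi_c\le\frac1{2k}\int\operatorname{tr}A^k\,d\kappa\le\frac1{2k}\int\|A\|_F^k\,d\kappa\le D\rho^{k-2}.$$

Combining this with (5),

$$1-\mathrm{VUS}\le\frac D{1-\rho}\qquad\text{if }\rho<1.\quad (13)$$

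In particular, $D=0$ gives $\rho=0$ by (7), and then $\mathrm{VUS}=1$. Assume from now on that $D>0$.

*Truncating the likelihoods.* A small $D$ does not imply a small $\rho$, because the measures $\nu_{ij}$ may be spread over long intervals. We shorten these intervals while removing little mass from any one class.

Apply the Perron–Frobenius theorem to each irreducible block of $M$. This gives a strictly positive vector $v$ with $Mv\le2\sqrt D\,v$ in every coordinate. Fix $L\ge0$, and delete from $f_i$ the part where

$$v_i^2f_i<e^{-L}\max_jv_j^2f_j.$$

By (8) and (10), the deleted mass $r_i$ satisfies

$$r_i\le\sum_{j\ne i}\Pr\left(\log\frac{f_j}{f_i}(G_i)\ge L+2\log\frac{v_i}{v_j}\right)\le e^{-L/2}\sum_jM_{ij}\frac{v_j}{v_i}\le r,$$

where $r=2\sqrt D\,e^{-L/2}$.

Suppose $r<1$, and renormalize the remaining densities to obtain a new system. By (3), the original VUS is at least $(1-r)^N$ times the new one. By (4), the new deficit is at most $D/(1-r)^2$. Each new measure $\nu_{ij}$ is supported in an interval of length $2L$. By (10), the new value of $\rho$ is at most

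$$\theta=\frac{\sqrt{2(L+2)D}}{1-r}.$$

Applying (13) to the new system, we obtain

$$\mathrm{VUS}\ge(1-r)^N\left[1-\frac D{(1-r)^2(1-\theta)}\right]\qquad\text{if }r<1,\ \theta<1.\quad (14)$$

*First choice of $L$.* Let $N\ge3$ and $\lambda=\log(N/D)$. Suppose that $D\le1$ and $D\lambda\le1/40$. Then $\lambda>1$, so $D\le1/40$, and hence $\lambda>4$.

Take $L=2\lambda$. This gives $r=2D^{3/2}/N<0.003$ and $\theta\le2.25\sqrt{D\lambda}<0.356$. Consequently $1/(1-\theta)\le1+3.5\sqrt{D\lambda}$. By (14),

$$\mathrm{VUS}\ge1-Nr-\frac D{1-\theta}\ge1-D-5D^{3/2}\sqrt{\log(N/D)}.\quad (15)$$

*Second choice of $L$.* Suppose that $D\le10^{-3}$, and take $L=2/(5D)$. Then $r\le e^{-200}$ and $\theta<0.9$. Also $(1-r)^N\ge e^{-2rN}$ and $2r\le e^{-1/(5D)}$. By (14),

$$\mathrm{VUS}\ge(1-11D)\exp\left(-Ne^{-1/(5D)}\right).\quad (16)$$

### D. Systems That Show the Sharpness of the Bounds

Throughout this subsection, $\delta>0$ is sufficiently small.

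*Three classes with one common ambiguity.* With probability $p$ the data are blank, and otherwise they reveal the class. Each AUC is $1-p^2/2$, so $p=\sqrt{2\delta/3}$ gives $D=\delta$. Sorting fails with probability $1/2$ when two cases are blank and $5/6$ when all three are. Hence

$$\mathrm{VUS}=1-\tfrac32p^2+\tfrac23p^3\ge1-\delta+\tfrac13\delta^{3/2}.\quad (17)$$

*Three classes with separate pairwise ambiguities.* Put $m=\lfloor\frac12\log_2(1/(16\delta))\rfloor$ and $n=2m+1$. For each pair $i<j$ and each integer $|z|\le m$, create a data point at which $f_i=\eta2^z$, $f_j=\eta2^{-z}$, and the third likelihood is zero. Place the remaining mass of each class on a point of its own.

Each $\nu_{ij}$ has mass $\eta$ at the $n$ points $z\log4$. By (7), $\beta_{ij}=\eta^2Z$, where $Z=\sum_{z,z'}2^{-|z-z'|}$ lies between $n$ and $3n$. Choose $\eta=\sqrt{2\delta/(3Z)}$, so that $D=\delta$. The shared points use at most $4\eta2^m\le1$ of each class's mass, so the system exists.

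Each case admits at most one wrong label. Two cycles of positive likelihood would therefore be disjoint, which is impossible with three classes. Thus (5) is an equality, and (6) gives

$$1-\mathrm{VUS}-\delta=\int e^{-|x|/2}(\nu_{12}*\nu_{23}*\nu_{31})(dx).$$

The atom at 0 alone contributes

$$\eta^3(3m^2+3m+1)\ge\tfrac34n^2\eta^3\ge\tfrac34(2/9)^{3/2}\delta^{3/2}\sqrt n.$$

Since $n\ge\log(1/\delta)$ for small $\delta$,

$$\mathrm{VUS}\le1-\delta-\tfrac1{13}\delta^{3/2}\sqrt{\log(1/\delta)}.\quad (18)$$

*Many classes with identical edges.* Let $N\ge e^{2/\delta}$, and now put

$$m=\lceil1.4/\delta\rceil,\qquad a=\frac5{3m^2}.$$

Define two laws on $\{0,\dots,m-1\}\cup\{\bullet,\circ\}$ by

$$P(d)=2^{-d-1},\qquad Q(d)=\frac{2a}N2^d\qquad(0\le d<m).\quad (19)$$

The remaining mass of $P$ is placed on $\bullet$, and that of $Q$ on $\circ$. The $Q$-probability of a numerical symbol is $q\le2a2^m/N<1$.

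System 1 is the localization system that hides one $P$ coordinate among $N-1$ coordinates of law $Q$. System 2 hides one $Q$ coordinate among $N-1$ coordinates of law $P$. In either system, distinguishing two classes amounts to testing $P\otimes Q$ against $Q\otimes P$. *All pairwise ROC curves of the two systems are therefore the same curve.*

In Appendix II, we prove that $D\le\delta$ and that

$$\mathrm{VUS}_1\le\exp\left(-Ne^{-2/\delta}\right),\qquad\mathrm{VUS}_2\ge1-15\delta.\quad (20)$$

### E. Theorems and Corollary on Pairwise ROC Analysis

Equations (12), (15) and (16) give the following result.

**Theorem 1 (Bounds)**—Consider the ideal observer of any system with $N\ge3$ classes and deficit $D>0$.

1. We always have $\mathrm{VUS}\le1-D+4D^{3/2}+2D^2$.
2. If $D\le1$ and $D\log(N/D)\le1/40$, then $\mathrm{VUS}\ge1-D-5D^{3/2}\sqrt{\log(N/D)}$.
3. If $D\le10^{-3}$, then $\mathrm{VUS}\ge(1-11D)\exp(-Ne^{-1/(5D)})$.

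Adding a class that is perfectly separated from the others changes neither $D$ nor the VUS. Thus (17) and (18) show that, for each fixed $N$, the first two bounds have the best possible order as $D\to0$.

**Theorem 2 (Sharpness)**—There is an absolute constant $\delta_0>0$ such that, for all $N\ge3$ and $0<\delta\le\delta_0$, there are two $N$-class systems with the same pairwise AUC values and $D=\delta$, for which, respectively,

$$\mathrm{VUS}\ge1-\delta+\tfrac13\delta^{3/2}\quad\text{and}\quad\mathrm{VUS}\le1-\delta-\tfrac1{13}\delta^{3/2}\sqrt{\log(1/\delta)}.$$

Equation (20) shows that the exponential factor in the third bound is necessary, up to the value of the constant $1/5$. It also shows that the full pairwise curves cannot resolve the uncertainty.

**Theorem 3 (Nonuniqueness)**—There is an absolute constant $\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and $N\ge e^{2/\delta}$, there are two $N$-class systems with identical pairwise ROC curves and $D\le\delta$, for which, respectively,

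$$\mathrm{VUS}\le\exp\left(-Ne^{-2/\delta}\right)\quad\text{and}\quad\mathrm{VUS}\ge1-15\delta.$$

**Corollary**—For ideal observers of $N\ge3$ classes, the following hold.

1. Along any sequence of systems with $D>0$ and $D\log N\to0$, we have $(1-\mathrm{VUS})/D\to1$.
2. For all large $N$, there are two systems with identical pairwise curves and $D\le2.5/\log N$ whose volumes are at most $\exp(-N^{1/5})$ and at least $1-38/\log N$, respectively.
3. Let $K_N$ be the least constant such that $1-\mathrm{VUS}\le K_ND$ for every $N$-class system. For all large $N$,

$$\tfrac13\log N\le K_N\le6\log N.$$

*Proof.* The first statement follows from parts 1 and 2 of Theorem 1. The second is Theorem 3 with $\delta=2.5/\log N$, and it implies the lower bound on $K_N$.

The upper bound is immediate for systems with $D\ge1/(6\log N)$. For the others with $D>0$, we have $N\le e^{1/(6D)}$, and $D\le10^{-3}$ when $N$ is large. Part 3 of Theorem 1 then gives

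$$1-\mathrm{VUS}\le11D+e^{-1/(30D)}\le41D\le6D\log N.\qquad\blacksquare$$

## V. Conclusion

For an accurate three-class system, the edges of the ideal observer's ROC surface fix its volume to first order. The worst-case excess over $\mathrm{AUC}_{12}+\mathrm{AUC}_{13}+\mathrm{AUC}_{23}-2$ has order $D^{3/2}$, and the worst-case shortfall has order $D^{3/2}\sqrt{\log(1/D)}$.

With many classes, the first-order relation is guaranteed while $D$ is small compared with $1/\log N$. At that scale, exchanging the signal and background laws of a localization task can leave every pairwise curve unchanged and move the volume from nearly 0 to nearly 1.

These results concern likelihood ratio classifiers and do not extend to arbitrary ratings. Theorem 3 is asymptotic, and its proof requires a very large number of classes. We have found the order of the critical deficit but not its best constant; the constants $1/5$ and $2$ in the exponents were not optimized.

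## Appendix I

Here we prove (3), using the standard multilinearity, monotonicity and continuity of mixed volumes [11].

For $x\in[0,\infty)^N$, let $\Delta(x)$ be the convex hull of $0,x_1e_1,\dots,x_Ne_N$. If the data space is finite, $S$ is the Minkowski sum over $g$ of the simplices $\Delta(f_1(g),\dots,f_N(g))$. By multilinearity, it suffices to show that

$$V(\Delta(x^1),\dots,\Delta(x^N))=\frac1{N!}\max_\sigma\prod_ix^i_{\sigma(i)}.\quad \text{(A1)}$$

Each $\Delta(x^i)$ contains the segment from 0 to $x^i_{\sigma(i)}e_{\sigma(i)}$. By monotonicity, the left side is at least the right side.

For the reverse inequality, continuity allows us to assume that all entries are positive. Apply linear programming duality to the assignment problem with entries $\log x^i_j$. It gives positive numbers $\xi_i$ and $\zeta_j$ with

$$x^i_j\le\xi_i\zeta_j,\qquad\prod_i\xi_i\prod_j\zeta_j=\max_\sigma\prod_ix^i_{\sigma(i)}.$$

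Then $\Delta(x^i)\subseteq\xi_i\Delta(\zeta)$, and $\Delta(\zeta)$ has volume $\prod_j\zeta_j/N!$. This proves (A1).

For a general system, approximate the densities in $L^1$ by simple densities. By (2), the regions converge in Hausdorff distance, so their volumes converge. The right side of (3) is also continuous under $L^1$ convergence.

## Appendix II

Here we analyze the two systems defined by (19). Every $o(1)$ term tends to zero as $\delta\to0$, uniformly in $N\ge e^{2/\delta}$.

### A. The Pairwise Deficit

Let $T_z=\max(m-|z|,0)$, the number of pairs of numerical symbols with $d'-d=z$. Since $P(d)Q(d')=(a/N)2^{d'-d}$, each $\nu_{ij}$ has mass $aT_z/N$ at $z\log4$. By (7), $\beta_{ij}=a^2R/N^2$, where

$$R=\sum_{z,z'}T_zT_{z'}2^{-|z-z'|}=3\sum_zT_z^2+O(m^2)=(2+o(1))m^3.\quad \text{(A2)}$$

The middle step uses $|T_z-T_{z'}|\le|z-z'|$ and $\sum_zT_z=m^2$. Hence

$$D\le\frac{a^2R}4=\frac{25/18+o(1)}m\le\frac{1.4}m\le\delta.$$

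### B. The Volume of System 1

We find one set of weights whose permutations exclude almost all of the unit cube from $S$.

Put $n_0=\lfloor N4^{-m}\rfloor$ and $\gamma=n_02^{m-1}$. Since $1.4\log4<1.95$, for small $\delta$ we have

$$n_0\ge e^{0.05/\delta}\,Ne^{-2/\delta}.\quad \text{(A3)}$$

For $u=0,\dots,m-1$, give weight $4^u$ to $\gamma2^{-u}$ classes. This uses $n=n_0(2^m-1)\le N$ classes. Give the others weight zero, and arrange the weights as $w_1\ge\dots\ge w_N$. Note that $\sum_iw_i\le2\gamma^2$.

For $t\in S$, let $s_{(1)}\le\dots\le s_{(N)}$ be the ordered miss rates $1-t_i$. The set $S$ is invariant under permutations of coordinates. By (2),

$$\sum_jw_js_{(j)}\ge H:=\int\Big(\sum_iw_if_i-\max_iw_if_i\Big)\,dg.\quad \text{(A4)}$$

*Lower bound on $H$.* For nonnegative numbers, the sum minus the maximum is at least the sum of the pairwise minima minus the sum of the threefold minima. This follows by integrating the inequality $j-1\ge\binom j2-\binom j3$, valid for integers $j\ge1$, over level sets.

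Write $H_{ij}=\int\min(w_if_i,w_jf_j)\,dg$. A threefold minimum involving a further class $l$ vanishes unless $w_l>0$ and coordinate $l$ is numerical. Under both Classes $i$ and $j$, that coordinate is independent of the others and has law $Q$. The integral of the threefold minimum is therefore at most $qH_{ij}$. Since $nq\le2a$,

$$H\ge(1-2a)\sum_{i<j}H_{ij}.$$

For distinct classes with weights $4^u$ and $4^{u'}$, (19) gives

$$H_{ij}=\frac aN\,2^{u+u'}\sum_zT_z2^{-|z+u-u'|}.$$

Sum the right side over all ordered pairs of classes with positive weight, including $i=j$. The result is $a\gamma^2R/N$. The terms with $i=j$ contribute at most $(3am/N)\sum_iw_i\le6am\gamma^2/N$. By (A2),

$$H\ge(1-2a)\frac{a\gamma^2}{2N}(R-6m)=\left(\frac53+o(1)\right)\frac{m\gamma^2}N.\quad \text{(A5)}$$

*Comparison with a typical point of the cube.* Because the weights are decreasing,

$$\sum_jjw_j=\frac12\sum_{i,j}\min(w_i,w_j)+\frac12\sum_jw_j\le\frac{\gamma^2}2\sum_{u,u'}2^{-|u-u'|}+\gamma^2\le(1.5m+1)\gamma^2.$$

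Suppose that $s_{(j)}\le1.1j/N$ for every $j\ge n_0$. The terms with $j<n_0$ contribute at most $1.1n_0^24^{m-1}/N=1.1\gamma^2/N$ to the left side of (A4). Thus

$$\sum_jw_js_{(j)}\le(1.65m+2.2)\frac{\gamma^2}N.$$

Since $1.65<5/3$, this contradicts (A4) and (A5) for small $\delta$. Every point of $S$ therefore has $s_{(j)}>1.1j/N$ for some $j\ge n_0$.

For a uniformly random point of the cube, this event is empty if $1.1j\ge N$. Otherwise it says that a binomial variable $X$ of mean $\mu=1.1j$ is less than $j$. The Chernoff bound $\Pr(X\le(1-\varepsilon)\mu)\le e^{-\varepsilon^2\mu/2}$, with $\varepsilon=1/11$, bounds its probability by $e^{-j/220}$. Summing over $j\ge n_0$,

$$\mathrm{VUS}_1\le221e^{-n_0/220}\le\exp\left(-Ne^{-2/\delta}\right).$$

The last step holds for small $\delta$ by (A3), since $Ne^{-2/\delta}\ge1$.

### C. The Volume of System 2

Call $m-1-d$ the *depth* of the numerical symbol $d$. In a Class $i$ case, coordinate $i$ has depth $b$ with probability $(a/N)2^{m-b}$. Independently, any other coordinate $j$ has depth $b'$ with probability $2^{b'-m}$. The ratio $f_j/f_i$ is then $4^{b-b'}$. It is zero if either coordinate is not numerical.

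A sorting error requires a cycle $c=(i_1\,\cdots\,i_k)$ with $\ell_c\ge\ell_{\rm id}$. Let $b_l$ and $b'_l$ be the depths of coordinates $i_l$ and $i_{l+1}$ in the case $G_{i_l}$, with $i_{k+1}=i_1$. Define

$$h_0=0,\qquad y_l=h_{l-1}+b_l,\qquad h_l=y_l-b'_l.$$

The condition on the cycle is $h_k\ge0$. By restarting the cycle at a minimum of its partial sums, we may assume that every $h_l\ge0$.

The numbers $y_l$ and $h_l$ determine the depths. There are $J=m(m+1)/2$ integer pairs with $0\le h\le y\le m-1$. We distinguish two cases.

*All $y_l$ are at most $m-1$.* Specified distinct classes and specified depths occur with probability $(a/N)^k2^{-h_k}$. There are at most $N^k$ choices of classes, $J^{k-1}$ choices of the first $k-1$ pairs $(h_l,y_l)$, and $m$ choices of $y_k$. Summing over $h_k\ge0$, the total probability for length $k$ is at most $2ma(aJ)^{k-1}$.

*Some $y_l$ is at least $m$.* Take the first such $l$, and retain only the classes $i_1,\dots,i_l$ and the depths up to and including $b_l$. A specified initial segment of this kind occurs with probability $(a/N)^l2^{m-y_l}$. There are at most $N^l$ choices of classes and $J^{l-1}$ choices of the earlier pairs. Summing over $y_l\ge m$, the total probability for this $l$ is at most $2a(aJ)^{l-1}$.

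Since $aJ=5/6+o(1)$, both series converge, and

$$1-\mathrm{VUS}_2\le\frac{2a(m+1)}{1-aJ}=\frac{20+o(1)}m\le15\delta.$$

This completes the proof of (20).
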